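# A SQUARE-ROOT PROOF OF THE JOINT BIAS–VARIANCE DESIGN THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing partial measurements together with a loss reconstruction leads to a program whose variance term is singular at unused actions. The joint bias–variance design theorem states that this program is convex, controls bias and mean-squared error, and attains its minimum. This note proves the full theorem by factoring the square root of each audit probability out of its reconstruction weights. The variance term becomes a fixed squared norm, and three of the five groups of variables are eliminated in closed form. What remains is a continuous function with a ridge penalty. The proof needs no semidefinite cone, no closed-epigraph or semicontinuity argument, and no chain of bounds on the variables. Beyond the bias–variance decomposition, it uses the two-term Cauchy–Schwarz inequality and the extreme value theorem.

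## 1 INTRODUCTION

A rarely purchased measurement can contribute almost nothing to an estimator's mean and still dominate its variance. A design program that varies both audit probabilities and reconstruction weights must handle this behavior, because its optimum may leave some audits unused.

Take one sensor value $X\in\{-1,1\}$, audited with probability $q$. Report $X/\sqrt q$ after an audit and zero otherwise. Given $X$, the expected report is $\sqrt q\,X$, which vanishes as $q\to0$. The second moment equals one for every $q>0$ and drops to zero at $q=0$. Viewed as a function of the audit probability and the expected report, it is discontinuous. Viewed as a function of the coefficient of $\sqrt q$, it is just a square.

Anonymous (2027), called the source below, identifies a joint acquisition and reconstruction program as its central result and states the guarantees in its Theorem 4. Its proof keeps the discontinuous variance term. It represents the epigraph by a semidefinite cone, bounds the variables one after another, and uses closedness of the cone to obtain a compact sublevel set. The proof here takes the coefficient of $\sqrt q$ as the variable. Existence then amounts to minimizing a continuous function over a polytope times a ball. Appendix B gives the whole argument from the definitions.

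**Position relative to prior work.** The theorem belongs to the source. The change of variables is also known. Poon & Peyré (2021) use exactly this substitution to smooth reweighted least squares, and related rescalings appear in Grandvalet & Canu (1998) and Hoff (2017). The error calculation is the usual one for inverse-probability scores (Horvitz & Thompson, 1952). The contribution is the use of the substitution, together with elimination of the intercept, to simplify this proof. I know of no proof of the theorem besides the source's. Appendix A compares both with the standard alternatives from convex analysis.

## 2 A FINITE-CHANNEL AUDIT MODEL

A record has a state $U\in[N]$ with unknown law $p$. For a given loss $g\in\mathbb R^N$, the estimand is $R_p=p^\top g$. Each action $a$ in a finite menu $\mathcal A$ has a cost $c_a\ge0$ and a column-stochastic matrix $C_a$, whose zero rows are deleted. For a budget $b\ge0$, the affordable designs form the polytope

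$$Q=\Big\{q\in\Delta(\mathcal A):\ \sum_a q_ac_a\le b\Big\}.$$

An action $A\sim q$ is drawn independently of $U$ and returns $Z\sim C_A(\cdot\mid U)$.

Fix a reference law $p_0>0$, so that every $r_a=C_ap_0$ is strictly positive. For an array $v=(v_a(z))$, define its reconstruction and energy by

$$Tv=\sum_aC_a^\top v_a,\qquad \mathcal E(q,v)=\sum_{a,z}r_a(z)\frac{v_a(z)^2}{q_a}.$$

Here $0/0=0$, and $s/0=+\infty$ for $s>0$. Given a sample size $n$ and $\kappa\ge1$, the source's program (8) is

$$
\begin{aligned}
\min_{q,v,\zeta,\epsilon,t}\quad&\epsilon^2+\kappa t/n\\
\text{subject to}\quad&\|\zeta\mathbf 1+Tv-g\|_\infty\le\epsilon,\qquad \mathcal E(q,v)\le t,\\
&q\in Q,\qquad \epsilon,t\ge0.
\end{aligned}\tag{1}
$$

All variables are real, so feasible points have finite energy.

## 3 DESIGNING MEASUREMENTS IN SQUARE-ROOT COORDINATES

### 3.1 A RIDGE FORM OF THE JOINT PROGRAM

**Theorem 1** (Joint bias–variance design; Anonymous, 2027, Theorem 4)**.**

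1. *The objective and constraints of (1) are convex.*
2. *At any feasible point, the score $W=\zeta+v_A(Z)/q_A$ satisfies $|\mathbb E_pW-R_p|\le\epsilon$ for every law $p$. When $p\le\kappa p_0$ coordinatewise, the average $\widehat R$ of $n$ independent scores obeys*
$$\mathbb E_p[(\widehat R-R_p)^2]\le\epsilon^2+\kappa t/n.$$
3. *If $Q$ is nonempty, as it is when some action costs zero, the minimum in (1) is attained. This holds for every $g$, whether or not the menu identifies $R_p$.*

Write $\sqrt q\,w$ for the array $\sqrt{q_a}\,w_a(z)$, and put

$$\|w\|^2=\sum_{a,z}r_a(z)w_a(z)^2,\qquad \operatorname{rad}(x)=\tfrac12\big(\max_u x(u)-\min_u x(u)\big).$$

Substituting $v=\sqrt q\,w$ replaces the energy by $\|w\|^2$, which does not involve $q$. The best intercept is the midpoint of the residual's range. Program (1) thereby reduces to minimizing

$$F(q,w)=\operatorname{rad}\big(g-T(\sqrt q\,w)\big)^2+\frac\kappa n\|w\|^2\tag{2}$$

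over $q\in Q$ and unrestricted $w$. This function is finite and continuous, including at designs with unused actions, and the penalty confines $w$ to a ball. Convexity in the original variables follows from the same substitution by one application of Cauchy–Schwarz. Appendix B contains the proof.

### 3.2 SEVERAL TARGETS, STRATA, AND REFERENCES

The source also treats several losses, pre-audit strata, and sets of reference laws. One statement covers these variants and adds attainment for them.

Let $Q$ be any nonempty compact convex set of nonnegative vectors. Let the $C_a$ be nonnegative matrices without zero rows such that $\sum_{a,z}q_aC_a(z\mid u)=1$ for all $q\in Q$ and all $u$. Given $U=u$, draw $(A,Z)$ with probabilities $q_aC_a(z\mid u)$. To represent strata, index actions by pairs $(a,o)$ and let $C_{a,o}$ vanish on states outside stratum $o$. Then $Q$ is a product of simplices cut by the budget constraints.

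For a law $\mu$, let $\mathcal E_\mu$ be the energy with $r_a=C_a\mu$. It is still declared infinite if some action has $q_a=0$ and $v_a\ne0$.

**Proposition 2** (Shared and robust designs)**.** *Fix losses $g_1,\dots,g_J$ and a nonempty set $\mathcal U$ of laws. Minimize $\max_j(\epsilon_j^2+\kappa t_j/n)$ subject to $q\in Q$ and*

$$\|\zeta_j\mathbf 1+Tv_j-g_j\|_\infty\le\epsilon_j,\qquad \sup_{\mu\in\mathcal U}\mathcal E_\mu(q,v_j)\le t_j\qquad(j\in[J]).$$

*This program is convex. At a feasible point, score $j$ has absolute bias at most $\epsilon_j$ under every law. Its $n$-record average has mean-squared error at most $\epsilon_j^2+\kappa t_j/n$ whenever $p\le\kappa\mu$ for some $\mu\in\mathcal U$. If $\mathcal U$ contains a strictly positive law, the minimum is attained.*

The substitution depends on neither the loss nor the reference, so the same argument applies (Appendix C).

## 4 DISCUSSION

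The singularity at unused actions comes from the choice of coordinates. The variables $(q,v)$ make the program convex, while $(q,w)$ make it continuous. The proof uses each pair for the property it displays. Joint convexity of $F$ is neither claimed nor needed.

The source's proof is already short, and the saving lies mainly in the treatment of zero probabilities and in existence. The other steps leave little to remove. The error bound consists of two moment identities. The Cauchy–Schwarz step is equivalent to what it proves, since convexity and homogeneity of $v^2/q$ give back

$$\frac{(v+v')^2}{q+q'}\le\frac{v^2}{q}+\frac{v'^2}{q'}.$$

As in the source, the program minimizes an upper bound on error. No minimax claim over arbitrary estimators is made.

## A STEP-LEVEL RELATION TO EARLIER WORK

Table 1 lists what each proof has to establish.

Table 1: The source's proof (its Appendix C.1) and the proof in Appendix B.

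| Step | Source | Here |
|---|---|---|
| Zero probabilities | Closed extension of the perspective and its epigraph | Absorbed by $v=\sqrt q\,w$ |
| Convexity | Semidefinite cone, with Cauchy–Schwarz named as an alternative | Two-term Cauchy–Schwarz |
| Error | Two moments and a comparison of output laws | Essentially the same |
| Boundedness | Bound $\epsilon$ and $t$, then $v$, then $\zeta$ | One ball, read off from the penalty |
| Closedness of the energy constraint | Closed perspective epigraph | Not needed |

**Other routes.** Two standard devices could replace the source's semidefinite cone. One is the second-order cone, used in the treatment of unbiased multiresponse design by Sagnol (2009), following Elfving (1952). The other is the formula $v^2/q=\sup_x(2vx-qx^2)$, which gives convexity and lower semicontinuity together. See Boyd & Vandenberghe (2004) for perspectives and Combettes (2016, Proposition 2.3) for the general supremum formula.

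Both devices keep the singular energy. They reach existence through its closed epigraph and a separate estimate showing that it controls $v$. Form (2) needs neither step.

**Borrowed ideas.** The substitution is the one in Poon & Peyré (2021, Theorem 2). The discontinuity in the introduction is a sampling version of Combettes (2016, Example 2.6). Choosing an intercept to balance upper and lower errors is classical. It appears in Juditsky & Nemirovski (2009, Lemma 3.1), and the source uses it for a constant reconstruction in its Appendix G.2. None of these results is assumed below.

## B CONVEXITY, ERROR, AND ATTAINMENT

*Proof of Theorem 1.* For $q\ge0$, with $\min\emptyset=+\infty$,

$$\mathcal E(q,v)=\min\{\|w\|^2:\ v=\sqrt q\,w\}.\tag{3}$$

Indeed, $q_a>0$ forces $w_a=v_a/\sqrt{q_a}$. If $q_a=0$, the equation is solvable exactly when $v_a=0$, and then $w_a=0$ is best.

**Convexity.** Take finite-energy pairs $(q,v)$ and $(q',v')$, with minimizers $w$ and $w'$ in (3). Let $(\bar q,\bar v)$ be their convex combination with weights $\theta$ and $\theta'=1-\theta$. In each entry, Cauchy–Schwarz gives

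$$\bar v^2=\big(\theta\sqrt q\,w+\theta'\sqrt{q'}\,w'\big)^2\le\bar q\,\big(\theta w^2+\theta'w'^2\big).$$

Thus $\bar v^2/\bar q\le\theta w^2+\theta'w'^2$, the left side being $0/0=0$ when $\bar q=0$. Summing with weights $r_a(z)$ shows that $\mathcal E$ is convex. The other constraints are linear, and $\epsilon^2+\kappa t/n$ is convex.

**Error.** Given $U=u$, the pair $(a,z)$ has probability $q_aC_a(z\mid u)$. At a feasible point, actions with $q_a=0$ are never drawn and have $v_a=0$. Hence $W$ is well defined, and

$$\mathbb E[W\mid U=u]=\zeta+(Tv)(u),\qquad \mathbb E_{p_0}[(W-\zeta)^2]=\mathcal E(q,v)\le t.$$

The conditional mean is within $\epsilon$ of $g(u)$ for every $u$, which bounds the bias under every law. If $p\le\kappa p_0$, the law of $(U,A,Z)$ under $p$ is at most $\kappa$ times its law under $p_0$. Then $\operatorname{Var}_pW\le\mathbb E_p[(W-\zeta)^2]\le\kappa t$, and

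$$\mathbb E_p[(\widehat R-R_p)^2]=(\mathbb E_pW-R_p)^2+\frac{\operatorname{Var}_pW}{n}\le\epsilon^2+\frac{\kappa t}{n}.$$

**Attainment.** The function $F$ in (2) is continuous. It equals $\operatorname{rad}(g)^2$ at $w=0$ and exceeds that value outside the ball $B=\{w:\kappa\|w\|^2\le n\operatorname{rad}(g)^2\}$. Its minimum on the nonempty compact set $Q\times B$ is therefore global. At a minimizer $(q,w)$, put $x=g-T(\sqrt q\,w)$ and

$$v=\sqrt q\,w,\qquad t=\|w\|^2,\qquad \zeta=\tfrac12(\max x+\min x),\qquad \epsilon=\operatorname{rad}(x).$$

By (3), this point is feasible for (1), and its objective is $\min F$.

No feasible point does better. By (3), any such point has $v=\sqrt q\,w$ with $\|w\|^2\le t$. All entries of $g-Tv$ lie in $[\zeta-\epsilon,\zeta+\epsilon]$, so its objective is at least $F(q,w)$. □

Finiteness of the menu is needed only for attainment. The first two parts hold unchanged for a countable menu. There, finite energy and $p_0>0$ make $W$ square-integrable given each state, so the series defining $Tv$ converges absolutely.

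## C SHARED DESIGNS AND REFERENCE UNCERTAINTY

*Proof of Proposition 2.* Put $\|w\|_\mu^2=\sum_{a,z}(C_a\mu)(z)\,w_a(z)^2$. Identity (3) holds for each $\mathcal E_\mu$ with this seminorm. The convexity step of Appendix B uses only nonnegativity of the weights. The error step uses only the conditional probabilities $q_aC_a(z\mid u)$ and domination by the reference. Both therefore apply to every $j$ and $\mu$, and taking suprema preserves convexity.

The minimizer exhibited in (3) is the same for every $\mu$. So (3) also holds for $\sup_\mu\mathcal E_\mu$ with $\|w\|_{\mathcal U}=\sup_{\mu\in\mathcal U}\|w\|_\mu$. This supremum is finite because the weights $C_a\mu$ are bounded, and it is a norm when $\mathcal U$ contains a strictly positive law.

Eliminating $\zeta_j,\epsilon_j,t_j$ as in Appendix B leaves the continuous function

$$\max_j\Big\{\operatorname{rad}\big(g_j-T(\sqrt q\,w_j)\big)^2+\frac\kappa n\|w_j\|_{\mathcal U}^2\Big\}.$$

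It equals $M=\max_j\operatorname{rad}(g_j)^2$ when every $w_j$ vanishes, and it exceeds $M$ if some $\kappa\|w_j\|_{\mathcal U}^2>nM$. It therefore attains its global minimum on the product of $Q$ and $J$ closed balls. □
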